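# A square-root law for nested model selection with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely one can approach the best of a nested family of complete-data models when only incomplete data are available. Let $\lambda$ bound the ratio of complete-data to incomplete-data Fisher information in a wide model that contains the truth. Let $R$ be one plus the complete-data risk of the best candidate, on the scale of AIC. In the normal linear model with known covariance, which is the local limit of regular models, the minimax risk in the worst case over nested families is of order $R+\lambda\log(1+R^2/\lambda)$. An explicit information criterion attains this order without knowledge of $R$, uniformly in the dimension and the number of candidates. The optimal oracle factor is therefore of order $\sqrt\lambda$, whereas every rule based only on maximized likelihoods, including AIC, PDIO and $\mathrm{AIC}_{x;y}$, can lose a factor of order $\lambda$. We also treat arbitrary nested models at every sample size, with Hellinger loss and an oracle given by approximation error plus a metric version of the trace penalty. If the truth and the models lie in a convex class on which missingness shrinks squared Hellinger distances by a factor of at most $\lambda$, the optimal worst-case oracle factor is of order $\sqrt{\lambda\log 2\lambda}$. No candidate is assumed to specify the conditional distribution of the missing data correctly.

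## 1 Introduction

Suppose that the complete data are $X=(Y,Z)$, that $Z$ is unobserved, and that we want a model for the distribution of $X$. Let $\ell_y$ be the incomplete-data log-likelihood. Candidate $k$ has dimension $d_k$ and maximum likelihood estimator (MLE) $\hat\theta_k$. We write $v_k=\operatorname{tr}(I_xI_y^{-1})$, where $I_x$ and $I_y$ are the Fisher information matrices of this candidate for complete and incomplete data. The criteria of Akaike (1974), Shimodaira (1994) and Shimodaira and Maeda (2018) are, respectively,
$$
\mathrm{AIC}=-2\ell_y(\hat\theta_k)+2d_k,\qquad
\mathrm{PDIO}=-2\ell_y(\hat\theta_k)+2v_k,\qquad
\mathrm{AIC}_{x;y}=-2\ell_y(\hat\theta_k)+d_k+v_k .
$$
The last two are aimed at the Kullback–Leibler divergence for complete data. So is the criterion $\mathrm{AIC}_{cd}$ of Cavanaugh and Shumway (1998), which measures fit by the $Q$-function of the EM algorithm (Dempster, Laird and Rubin, 1977). Shimodaira and Maeda (2018) proved that $\mathrm{AIC}_{x;y}$ is asymptotically unbiased for this risk if the conditional distribution of the missing data is correctly specified. Imori and Shimodaira (2019) extended this to auxiliary variables.

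Unbiasedness does not say how good the selected model is. For complete data and nested candidates, AIC nearly attains the risk of the best candidate (Shibata, 1981; Kneip, 1994). We ask what the corresponding guarantee is with missing data, and which criterion achieves it.

Suppose that the candidates are nested in a wide model with MLE $\hat\theta_*$. Let $\lambda$ be the largest eigenvalue of $I_xI_y^{-1}$ in the wide model, so that $1-1/\lambda$ is the local convergence rate of EM. We propose to minimize
$$
\mathrm{IC}(k)=-2Q(\hat\theta_k;\hat\theta_*)+2v_k+c\lambda\log\Bigl(1+\frac{\Delta_k}{\sqrt\lambda}\Bigr),
\qquad \Delta_k=\mathrm{AIC}_{x;y}(k)-\min_l\mathrm{AIC}_{x;y}(l), \tag{1}
$$
where $c$ is a sufficiently large absolute constant. Here $Q(\theta;\theta')$ is the conditional expectation of the complete-data log-likelihood at $\theta$, given $Y$ and under $\theta'$.

Let $R$ be one plus the risk of the best candidate. In the normal model of Section 2 we establish the following orders, in the worst case over nested families with a given $\lambda$.

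| Procedure | Risk | Largest ratio of risk to $R$ |
|---|---|---|
| AIC | $\lambda R$ | $\lambda$ |
| PDIO, $\mathrm{AIC}_{x;y}$, and the best rule based on maximized likelihoods | $R\min(R,\lambda)$ | $\lambda$ |
| IC, and the best of all estimators | $R+\lambda\log(1+R^2/\lambda)$ | $\sqrt\lambda$ |

The square root is not special to normal models or to maximum likelihood. For arbitrary nested models in a convex class, possibly singular or nonparametric, we prove a finite-sample oracle inequality of the type of Barron, Birgé and Massart (1999). The loss is the squared complete-data Hellinger distance, and the optimal factor is $\sqrt{\lambda\log2\lambda}$. In particular, if each record is complete with probability at least $1/\lambda$ under a known mechanism, this inequality holds for every true density.

The closest earlier results concern inverse problems and linear estimators. Cavalier, Golubev, Picard and Tsybakov (2002) and Cavalier and Golubev (2006) prove oracle inequalities when the loss, the noise and the candidates are diagonal in one basis. With missing data there is usually no such basis, and this is the source of the factor $\sqrt\lambda$. Spokoiny and Willrich (2019) allow a general quadratic loss. They observe that the bias need not be monotone, and define their oracle by comparison with all larger models instead of by minimum risk. Aggregation bounds for affine estimators (Dalalyan and Salmon, 2012; Bellec, 2018) have a remainder proportional to the largest noise variance, which here is $\lambda$. A related amplification of misspecification under covariate shift is studied by Amortila, Cao and Krishnamurthy (2024). To our knowledge, neither the optimal factors above nor criterion (1) has appeared before.

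Section 2 describes the two divergences for nested models. Section 3 defines the risk functions and gives the lower bound. Section 4 shows that (1) attains it, and Section 5 treats the earlier criteria. Section 6 deals with general models, and Section 7 concludes. The proofs are collected in the Appendix. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

## 2 Incomplete-data and complete-data divergences

### 2.1 The normal model

Let $W$ be a known symmetric matrix with $I\preceq W\preceq\lambda I$. Consider independent vectors
$$
Y=\mu+\xi,\quad \xi\sim N(0,I),\qquad Z\sim N\bigl((W-I)^{1/2}\mu,\,I\bigr), \tag{2}
$$
of which only $Y$ is observed. Then $I_y=I$ and $I_x=W$. The Kullback–Leibler divergences between $\mu$ and $\mu'$ for incomplete and complete data satisfy
$$
2D_y=\|\mu-\mu'\|^2,\qquad 2D_x=\|\mu-\mu'\|_W^2:=(\mu-\mu')^TW(\mu-\mu').
$$
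A normal linear model with known covariance and a fixed set of missing responses reduces to (2) if its observed design has full rank.

The candidates are subspaces $V_0\subsetneq\dots\subsetneq V_K$, with orthogonal projections $P_k$. We call $(W,V_0,\dots,V_K)$ a *$\lambda$-problem*. Its dimension and $K$ are arbitrary, and $\mu$ is unrestricted. The MLE in $V_k$ is $P_kY$, and $v_k=\operatorname{tr}(WP_k)$. Up to terms that do not depend on $k$,
$$
-2\ell_y(\hat\theta_k)=\|Y-P_kY\|^2,\qquad -2Q(\hat\theta_k;\hat\theta_*)=\|Y-P_kY\|_W^2 . \tag{3}
$$
The assumption of Shimodaira and Maeda (2018) for candidate $k$ reads
$$
(W-I)(I-P_k)\mu=0. \tag{4}
$$
We do not impose it.

For any orthogonal projection $\Pi$, the largest eigenvalue of $\Pi W\Pi$ is at most its trace. Hence, for every vector $w$,
$$
\|\Pi w\|_W^2\le\min\{\lambda,\operatorname{tr}(W\Pi)\}\,\|\Pi w\|^2 . \tag{5}
$$
So the trace penalty has two roles. It is the variance of the MLE, and it bounds how much an incomplete-data error inside the candidate is magnified in the complete-data divergence.

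### 2.2 Regular models

We use the local misspecification framework of Claeskens and Hjort (2003). There are $n$ independent records from a wide model $p_x(\theta)$ at $\theta_n=\theta_0+\mu/\sqrt n$. The candidates are nested smooth submodels through $\theta_0$, with tangent spaces $V_k$. Choose coordinates with $I_y(\theta_0)=I$, and put $W=I_x(\theta_0)$.

We call the family *regular* if the following hold.

- The vector $Y_n=\sqrt n(\hat\theta_*-\theta_0)$ converges in law to $N(\mu,I)$.
- The plug-in values of $v_k$ and $\lambda$ are consistent.
- The identities (3) hold with $Y_n$ in place of $Y$, up to $o_p(1)$.
- We have $2nD_x(p_x(\theta_n);p_x(\hat\theta_k))=\|P_kY_n-\mu\|_W^2+o_p(1)$.

These are the usual second-order expansions under classical smoothness conditions. The expansion of $Q$ has no linear term, because the gradient of $Q(\,\cdot\,;\hat\theta_*)$ vanishes at $\hat\theta_*$.

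## 3 Risk functions for model selection

In model (2), the risk of candidate $k$ and the oracle risk are
$$
r_k(\mu)=E\|P_kY-\mu\|_W^2=\|(I-P_k)\mu\|_W^2+v_k,\qquad R(\mu)=1+\min_kr_k(\mu).
$$
The added one is the cost of a single fully observed parameter. It is needed because the candidate $\{0\}$ can have zero risk. Define
$$
\psi_\lambda(R)=\lambda\log(1+R^2/\lambda).
$$

**Theorem 1.** *For every $\lambda\ge1$ and $R\ge4$ there is a $\lambda$-problem in which every estimator $\hat\mu(Y)$ satisfies*
$$
\sup_{\mu:\,R(\mu)\le R}E\|\hat\mu-\mu\|_W^2\ \ge\ C^{-1}\{R+\psi_\lambda(R)\}.
$$
*This remains true if the supremum is restricted to those $\mu$ for which some candidate with $1+r_k(\mu)\le R$ satisfies (4).*

The theorem covers all estimators, including model averages. At $R=4\sqrt\lambda$, the lower bound is of order $\sqrt\lambda\,R$.

The difficulty comes from cancellation. A small candidate may omit two effects whose contributions to the distribution of $Z$ cancel. A larger candidate that fits only one of them destroys the cancellation. Which candidate is better then depends on the other effect, and this may be barely visible in $Y$.

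## 4 Information criterion

The first two terms of (1) are unbiased for $r_k(\mu)$ in model (2), up to a common constant. They form $\mathrm{AIC}_{cd}$ with one imputation model shared by all candidates, and they are a weighted focused criterion in the sense of Claeskens and Hjort (2008). Their differences can fluctuate on the scale $\lambda$. The third term controls this fluctuation. It behaves like $c\sqrt\lambda\,\Delta_k$ for candidates that $\mathrm{AIC}_{x;y}$ regards as close competitors, and it grows only logarithmically for the others.

**Theorem 2.** *There is an absolute constant $c_0$ such that, for each $c\ge c_0$, the following holds with a constant $C_c$ depending only on $c$. In every $\lambda$-problem and for every $\mu$, any measurable minimizer $\hat k$ of (1) satisfies*
$$
\bigl(E\|P_{\hat k}Y-\mu\|_W^2\bigr)^{1/2}\le R(\mu)^{1/2}+C_c\,\psi_\lambda(R(\mu))^{1/2}. \tag{6}
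$$

Thus one criterion attains the order in Theorem 1 for all $R$ simultaneously. Since $\log(1+t^2)\le t$, we have $\psi_\lambda(R)\le\sqrt\lambda\,R$. Therefore
$$
\sup_{\lambda\text{-problems}}\ \inf_{\hat\mu}\ \sup_\mu\ \frac{E\|\hat\mu-\mu\|_W^2}{R(\mu)}\ \asymp\ \sqrt\lambda .
$$

The leading constant in (6) is one, which locates the threshold for efficiency in the sense of Shibata (1981). If $R/(\lambda\log2\lambda)\to\infty$, then $\psi_\lambda(R)/R\to0$, and the risk of IC is at most $(1+o(1))R$. If instead $R\to\infty$ and $R/(\lambda\log2\lambda)\to0$, then $\psi_\lambda(R)/R\to\infty$. In that range, Theorem 1 gives problems in which no estimator stays within a bounded multiple of $R$.

**Corollary 1.** *In a regular family, let $\hat k$ minimize (1) with $c\ge c_0$ and plug-in values of $v_k$ and $\lambda$. For every $\mu$ and every $b<\infty$,*
$$
\limsup_{n\to\infty}E\min\bigl\{b,\ 2nD_x(p_x(\theta_n);p_x(\hat\theta_{\hat k}))\bigr\}
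\le\bigl\{R(\mu)^{1/2}+C_c\,\psi_\lambda(R(\mu))^{1/2}\bigr\}^2 .
$$

## 5 AIC, PDIO and $\mathrm{AIC}_{x;y}$

The next theorem gives the first two rows of the table in Section 1.

**Theorem 3.** *Let $\lambda\ge1$ and $R\ge4$.*

*(a) In every $\lambda$-problem and for every $\mu$, selection by $\mathrm{AIC}_{x;y}$ or PDIO has risk at most $C\,R(\mu)\min\{R(\mu),\lambda\}$. Selection by AIC has risk at most $C\lambda R(\mu)$.*

*(b) There is a $\lambda$-problem, with the wide model among the candidates, in which every selection rule that uses the data only through the maximized log-likelihoods has risk at least $C^{-1}R\min(R,\lambda)$ at some $\mu$ with $R(\mu)\le R$.*

*(c) There is a $\lambda$-problem in which AIC has risk at least $C^{-1}\lambda R$ at some $\mu$ with $R(\mu)\le R$.*

Part (a) justifies the missing-data penalty without assumption (4). The risk of $\mathrm{AIC}_{x;y}$ is at most $CR^2$ however large $\lambda$ is. By Theorem 1 this order is optimal for $R\le\sqrt\lambda$, and by part (c) AIC has no such guarantee.

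Part (b) shows that no other penalty improves the worst-case order. At $R\asymp\lambda$, every penalized likelihood criterion can have risk of order $\lambda^2$, whereas IC has risk $O(\lambda\log2\lambda)$.

## 6 General models

### 6.1 Information ratio and complexity

We now drop normality, smoothness and asymptotics. The records $x_1,\dots,x_n$ are independent with density $q$ with respect to a fixed $\sigma$-finite measure. Each observation $y_i$ is obtained from $x_i$ by a known mechanism. Write $h_x^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and let $h_y(f,g)\le h_x(f,g)$ be the Hellinger distance between the induced laws of $y$.

We assume that $q$ belongs to a convex class $\mathcal P$ of densities such that
$$
h_x^2(f,g)\le\lambda\,h_y^2(f,g)\qquad(f,g\in\mathcal P). \tag{7}
$$
If each record is fully observed with conditional probability at least $1/\lambda$, then (7) holds for the class of all densities. Semi-supervised learning, with each label observed with probability $1/\lambda$, is an example. We also allow $\lambda=\infty$, in which case (7) is no restriction. This covers latent variables that are never observed.

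Call $v\ge1$ a *complexity bound* for a model $M\subset\mathcal P$ if
$$
\log|F|\le v\,\delta^2/\varepsilon^2 \tag{8}
$$
whenever $n\varepsilon^2\ge v$ and $F\subset M$ is a finite set with pairwise $h_x$-distances at least $\varepsilon$ and $h_y$-diameter at most $\delta$. Any number larger than a complexity bound is again one.

Condition (8) is a two-metric version of the metric dimension of Le Cam (1973) and Birgé (2006). It plays the role of the trace penalty. Indeed, for the two norms of Section 2.1, Sudakov's inequality gives (8) on $V_k$ with $v=Cv_k$. More generally, the complexity is controlled by the best risk attainable when the model is correct.

**Lemma 1.** *Let $\Gamma,r\ge1$. Suppose that $D_y(f;g)\le\Gamma h_y^2(f,g)$ on $M$. Suppose also that, for every $n'\le n$, some estimator $\hat p$ based on $n'$ incomplete records has $\sup_{q\in M}n'E\,h_x^2(q,\hat p)\le r$. Then $110\,\Gamma r$ is a complexity bound for $M$.*

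### 6.2 The oracle inequality

Let $M_0\subset\dots\subset M_K\subset\mathcal P$ have complexity bounds $v_0,\dots,v_K$. Put
$$
R_n(q)=\min_k\Bigl\{n\inf_{p\in M_k}h_x^2(q,p)+v_k\Bigr\}.
$$
This oracle uses the best complete-data approximation in each model. The oracle of Section 3 uses the approximation to which the incomplete-data MLE converges, which can be much worse.

**Theorem 4.** *Let $\mathcal P$ be convex and satisfy (7). For every $n$ and every nested family as above, there is a possibly randomized estimator $\hat p$ with values in $M_K$ such that, for all $q\in\mathcal P$,*
$$
nE\,h_x^2(q,\hat p)\le C\min\bigl\{R_n(q)^2,\ \sqrt\lambda\,R_n(q)+\lambda\log(2R_n(q))\bigr\}
\le C\sqrt{\lambda\log2\lambda}\ R_n(q). \tag{9}
$$

Applying (7) directly to an oracle inequality for $h_y$ would give the factor $\lambda$. The estimator behind (9) first locates the truth in the incomplete-data metric. By (8), few distinct complete-data distributions then remain. The factor $\lambda$ multiplies only the logarithm of their number, and balancing this cost against the resolution gives $\sqrt\lambda$.

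Both the square root and the logarithm are necessary, even on finite sample spaces.

**Theorem 5.** *In each of the following statements, $\mathcal P$ is the class of all distributions on a suitable finite set. One binary coordinate is observed with probability $1/\lambda$, independently of the record, and the other coordinates are always observed.*

*(a) Let $1\le\lambda\le\infty$, $R\ge24$ and $n\ge\min(R^2,\sqrt\lambda R)$. There is a single model such that every estimator satisfies*
$$
\sup_{q:\,R_n(q)\le R}nE\,h_x^2(q,\hat p)\ge C^{-1}\min(R^2,\sqrt\lambda\,R).
$$

*(b) Let $2\le\lambda<\infty$ and $n\ge4\lambda\log2\lambda$. There are two nested models such that every estimator satisfies*
$$
\sup_{q\in\mathcal P}\frac{nE\,h_x^2(q,\hat p)}{R_n(q)}\ge C^{-1}\sqrt{\lambda\log2\lambda}.
$$

By part (a), the factor $\sqrt\lambda$ persists against this oracle however large $R$ is. The additional logarithm in part (b) is the cost of not knowing $R$.

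## 7 Concluding remarks

Within a wide model with information ratio $\lambda$, the worst-case cost of selecting among nested candidates is $\sqrt\lambda$ against the best MLE in the normal model. For general models in a convex class it is $\sqrt{\lambda\log2\lambda}$ against the best complete-data approximation. The criterion $\mathrm{AIC}_{x;y}$ has optimal order when the oracle risk is below $\sqrt\lambda$, and it serves as the pilot in a criterion that has optimal order throughout.

Nesting cannot simply be dropped. Take two one-point models whose squared distance is of order $1/n$ for incomplete data and $\lambda/n$ for complete data. Then $R_n=1$ at both points, but they cannot be told apart reliably, so every estimator loses a factor of order $\lambda$.

Our lower bounds describe the worst problem with a given $\lambda$, and a particular problem may be easier. The constant $c_0$ has not been optimized or calibrated numerically. The estimator of Theorem 4 is built from tests, and we make no claim about its computational cost.

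## Appendix A. Technical details

### A.1 Proof of Theorem 1

We first describe a family of examples, which is also used for Theorem 3. Let $K\ge1$, $0<\eta\le1$, $a>0$ and $\gamma=(\lambda-1)/5$. Write $\mu=(\alpha,\beta)\in\mathbb R^K\times\mathbb R^{K+1}$, with standard bases $e_1,\dots,e_K$ and $f_0,\dots,f_K$. Put $V_k=\operatorname{span}(e_1,\dots,e_k)$ and
$$
\|\mu\|_W^2=\|\alpha\|^2+\|\beta\|^2+\gamma\Bigl\|\beta+\eta\sum_{j=1}^K\alpha_j(f_j-f_{j-1})\Bigr\|^2 .
$$
The last norm is at most $\|\beta\|+2\|\alpha\|\le\sqrt5\|\mu\|$, so this is a $\lambda$-problem. Define
$$
\mu^{(k)}=\bigl(a(1,\dots,1),\ \eta a(f_k-f_K)\bigr),\qquad k=0,\dots,K.
$$
By telescoping, the last norm vanishes at $(I-P_k)\mu^{(k)}$. Hence candidate $k$ satisfies (4) at $\mu^{(k)}$, and
$$
r_k(\mu^{(k)})=(K-k)a^2+2\eta^2a^2\,1\{k<K\}+k(1+2\gamma\eta^2). \tag{10}
$$
For $k\ne l$ we have
$$
\|\mu^{(k)}-\mu^{(l)}\|_W^2=2(1+\gamma)\eta^2a^2\ge\tfrac25\lambda\eta^2a^2 . \tag{11}
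$$

It suffices to obtain the lower bounds $R/C$ and $\psi_\lambda(R)/C$ in separate problems. For the first, take $W=I$, a single candidate of dimension $\lfloor R-1\rfloor$, and $\mu$ in that candidate. The minimax risk is $\lfloor R-1\rfloor\ge R/2$. If $\lambda\le2$ or $R\ge\lambda^2$, then $\psi_\lambda(R)\le CR$ and we are done.

Assume therefore that $\lambda\ge2$ and $R\le\lambda^2$. Put
$$
\omega=R/\sqrt\lambda,\quad K=\max(1,\lfloor\sqrt\omega\rfloor),\quad
\tau^2=\tfrac1{100}\log(1+\omega^2),\quad a^2=\tau\sqrt\gamma,\quad\eta^2=\tau/\sqrt\gamma .
$$
Then $\eta a=\tau$ and $\gamma\eta^2=a^2$. Also $\eta\le1$, because $\tau^2\le\log(1+\lambda^3)/100\le\gamma$. Since $\log(1+\omega^2)\le\min(\omega^2,\omega)$, we have $K\tau\le\omega/10$. By (10),
$$
1+r_k(\mu^{(k)})\le1+K+2K\tau\sqrt\gamma+2\tau^2\le1+\sqrt R+\frac R{10}+\frac R{50}\le R .
$$

Let $\Lambda_k$ be the likelihood ratio of $\mu^{(k)}$ with respect to the mean $(a(1,\dots,1),-\tau f_K)$. Under the latter, $E\Lambda_k^2=e^{\tau^2}$. Moreover $1+\omega^2\le(K+1)^5$, so $e^{\tau^2}\le(K+1)^{1/20}$. For a uniformly distributed index $k$, any guess is thus correct with probability at most
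$$
\frac{E\max_k\Lambda_k}{K+1}\le\frac{(\sum_kE\Lambda_k^2)^{1/2}}{K+1}\le(K+1)^{-19/40}<\frac34 .
$$
Apply this to the index of the $\mu^{(k)}$ nearest to $\hat\mu$. By (11), a wrong guess implies a loss of at least $\lambda\tau^2/10$. The maximum risk is therefore at least $\lambda\tau^2/40=\psi_\lambda(R)/4000$. ∎

### A.2 Two lemmas

Fix $\mu$, let $o$ minimize $r_k(\mu)$, and write $R=R(\mu)$. Let $\Pi_k$ be whichever of $\pm(P_k-P_o)$ is an orthogonal projection, and let $\nu_k$ be its rank. Define
$$
t_k=\operatorname{tr}(W\Pi_k)=|v_k-v_o|\ge\nu_k,\qquad
s_k=t_k+\|\Pi_kY\|^2,\qquad \sigma_k=t_k+\|\Pi_k\mu\|^2,
$$
$$
\delta_k=(P_k-P_o)Y,\qquad m_k^2=E\|\delta_k\|_W^2=t_k+\|\Pi_k\mu\|_W^2,\qquad
G_k=\xi^TW\delta_k-(v_k-v_o).
$$
For $k<o$ we have $t_k\le R$, and for $k>o$ we have $1+\|\Pi_k\mu\|^2\le R$. Together with (5), this gives
$$
\|\delta_k\|_W^2\le s_k\min(s_k,\lambda),\qquad
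\sigma_k\le m_k^2\le t_k(1+\|\Pi_k\mu\|^2)\le R(1+\sigma_k). \tag{12}
$$

Call a random variable $T\ge1$ *light* if $P(T>u)\le Ce^{-u/C}$ for all $u>0$. We use three standard facts, valid for $u\ge1$ (Boucheron, Lugosi and Massart, 2013; Rudelson and Vershynin, 2013).

- An $L$-Lipschitz function of $\xi$ has variance at most $L^2$. It is within $L\sqrt{2u}$ of its mean with probability at least $1-2e^{-u}$.
- Consequently, a Gaussian vector $N$ with arbitrary mean satisfies $\|N\|^2\le Cu\,E\|N\|^2$ with probability at least $1-2e^{-u}$.
- For any square matrix $A$, we have $|\xi^TA\xi-\operatorname{tr}A|\le C(\|A\|_F\sqrt u+\|A\|_{\rm op}u)$ with probability at least $1-2e^{-u}$.

**Lemma 2.** *Let $a_k$ be $\mathrm{AIC}_{x;y}(k)$ or $\mathrm{PDIO}(k)$, and let $\Delta_k=a_k-\min_la_l$. There is a light $T$ such that*
$$
\Delta_o\le9RT,\qquad s_k+\sigma_k\le C(\Delta_k+RT)\quad\text{for all }k.
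$$

*Proof.* Put $T=1+\max_k(\|\Pi_k\xi\|^2-\frac65\nu_k)$. The chi-square moment generating function gives
$$
E\exp\{(\|\Pi_k\xi\|^2-\tfrac65\nu_k)/20\}=0.9^{-\nu_k/2}e^{-0.06\nu_k}\le e^{-\nu_k/200}.
$$
On each side of $o$, the $\nu_k$ are distinct positive integers. These bounds therefore have a bounded sum, and $T$ is light.

The penalties of $k$ and $o$ differ in absolute value by an amount between $\nu_k+t_k$ and $2t_k$. For $k\le o$ it follows that
$$
a_k-a_o\ge\|\Pi_kY\|^2-2t_k\ge s_k-3R .
$$
For $k>o$ we have $\|\Pi_kY\|^2\le\frac54\|\Pi_k\xi\|^2+5R\le\frac32\nu_k+7RT$. Hence
$$
a_k-a_o\ge\nu_k+t_k-\|\Pi_kY\|^2
=\tfrac15s_k+\nu_k+\tfrac45t_k-\tfrac65\|\Pi_kY\|^2\ge\tfrac15s_k-9RT .
$$
Thus $a_k-a_o\ge s_k/5-9RT$ for every $k$. This gives $\Delta_o\le9RT$ and $s_k\le5\Delta_k+45RT$. Finally,
$$
\sigma_k\le t_k+2\|\Pi_kY\|^2+2\|\Pi_k\xi\|^2\le5s_k+2T. \qquad\text{∎}
$$

**Lemma 3.** *Let $1\le h\le\sqrt\lambda$. There is a light $T_h$ such that, for all $k$ and with $u_k=T_h+2\log(1+\sigma_k/h)$,*
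$$
|G_k|\le C\sqrt\lambda\,(m_k+h)\,u_k, \tag{13}
$$
$$
|G_k|\le C\bigl(m_k\sqrt{\lambda u_k}+\lambda u_k\bigr),\qquad
m_k\le\|\delta_k\|_W+C\sqrt{\lambda u_k}. \tag{14}
$$

*Proof.* On each side of $o$, the quantity $\sigma_k$ increases with $|k-o|$. Divide the indices into cells according to whether $k\ge o$ and according to the value of $j=\lfloor\sigma_k/h\rfloor$. In a nonempty cell, let $l$ and $l'$ be the indices nearest to and farthest from $o$, and put $\Pi=\Pi_{l'}-\Pi_l$. Then
$$
\operatorname{tr}(W\Pi)+\|\Pi\mu\|^2=\sigma_{l'}-\sigma_l\le h.
$$
In particular, $E\|\Pi Y\|^2\le h$ and $E\|\Pi W\xi\|^2\le\lambda h$.

We have $\pm G_l=\xi^TW\Pi_l\mu+(\xi^TW\Pi_l\xi-t_l)$, where
$$
\|W\Pi_l\mu\|^2+\|W\Pi_l\|_F^2\le\lambda m_l^2,\qquad
\|W\Pi_l\|_{\rm op}\le\min(\lambda,\sqrt\lambda\,m_l).
$$
Also, $\|\delta_l\|_W$ is $\sqrt\lambda$-Lipschitz in $\xi$. For $u\ge1$, the following therefore hold outside an event of probability $Ce^{-u}$:
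$$
|G_l|\le C\{m_l\sqrt{\lambda u}+\min(\lambda,\sqrt\lambda\,m_l)u\},\qquad
m_l\le\|\delta_l\|_W+C\sqrt{\lambda u},
$$
$$
\|\Pi Y\|^2\le Chu,\qquad\|\Pi W\xi\|^2\le C\lambda hu .
$$
For $k$ in the cell, $\Pi_k-\Pi_l$ projects onto a subspace of the range of $\Pi$. By the Cauchy–Schwarz inequality and (5),
$$
|G_k-G_l|\le\|\Pi W\xi\|\,\|\Pi Y\|+h\le C\sqrt\lambda\,hu,\qquad
\|\delta_k-\delta_l\|_W\le\sqrt h\,\|\Pi Y\|\le Ch\sqrt u .
$$
Similarly, $|m_k-m_l|\le(E\|\delta_k-\delta_l\|_W^2)^{1/2}\le h$. Since $h\le\sqrt\lambda$, (13) and (14) hold throughout the cell with $u$ in place of $u_k$.

Now take $u=u_0+2\log(1+j)$ in the cells with index $j$. The total failure probability is at most $Ce^{-u_0}$. Let $T_h$ be the least integer $u_0\ge1$ for which all the inequalities hold. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Put $L_k=\|P_kY-\mu\|_W^2$, $g(t)=\log(1+t/\sqrt\lambda)$ and $\psi=\psi_\lambda(R)$. Expanding $Y-P_kY=\xi-(P_kY-\mu)$ gives
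$$
\mathrm{IC}(k)-\mathrm{IC}(o)=L_k-L_o-2G_k+c\lambda\{g(\Delta_k)-g(\Delta_o)\}.
$$
From now on, quantities without a subscript are evaluated at $\hat k$. Then
$$
L+c\lambda g(\Delta)\le L_o+c\lambda g(\Delta_o)+2|G| . \tag{15}
$$

Let $T$ be the sum of $1+L_o/R$, the variable of Lemma 2, and the variables $T_h$ of Lemma 3 for $h=\sqrt\lambda$ and $h=\min(R,\sqrt\lambda)$. It is light and does not depend on $c$. Below, only the constants written $C_c$ may depend on $c$.

Put $u=T+2g(\sigma)$. By (14) with $h=\sqrt\lambda$,
$$
|G|\le C\bigl(\|\delta\|_W\sqrt{\lambda u}+\lambda u\bigr). \tag{16}
$$
The function $g$ is subadditive, and $g(at)\le\log a+g(t)$ for $a\ge1$. Lemma 2 therefore gives
$$
g(\Delta_o)\le g(R)+\log(9T),\qquad u\le CT+2g(R)+2g(\Delta).
$$
Since $\|\delta\|_W^2\le2L+2L_o$, inequality (16) implies
$$
2|G|\le\tfrac12(L+L_o)+C_1\lambda\{T+g(R)+g(\Delta)\}
$$
with an absolute constant $C_1\ge1$. For $c\ge2C_1$, substitution in (15) yields
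$$
L+c\lambda g(\Delta)\le3L_o+2C_1\lambda T+3c\lambda g(R)+2c\lambda\log(9T). \tag{17}
$$
We distinguish three ranges of $R$.

*Case 1: $\sqrt\lambda\le R\le\lambda$.* Here $\psi\ge\lambda g(R)\ge\lambda\log2$. Taking expectations in (17) gives $EL\le C_c\psi$.

*Case 2: $R\ge\lambda$.* By (17), $\|\delta\|_W^2\le C_cR^2T$. By (12), (14) and $g(\sigma)\le\sqrt\sigma$,
$$
\sigma\le m^2\le C_cR^2T+CR\sqrt\sigma .
$$
Hence $\sigma\le C_cR^2T$. Both $u$ and $g(\Delta_o)$ are thus at most $\bar u=C_c\{T+\log(1+R)\}$. Since $\psi\ge\lambda\log(1+R)$, we have $\lambda E\bar u\le C_c\psi$. Now (15) and (16) give
$$
L-L_o\le C\bigl(\sqrt L+\sqrt{L_o}\bigr)\sqrt{\lambda\bar u}+C_c\lambda\bar u .
$$
It follows that $\sqrt L\le\sqrt{L_o}+C_c\sqrt{\lambda\bar u}$. Indeed, this is immediate if $\sqrt L+\sqrt{L_o}\le\sqrt{\lambda\bar u}$, and otherwise we divide by $\sqrt L+\sqrt{L_o}$. Minkowski's inequality now gives (6).

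*Case 3: $R\le\sqrt\lambda$.* Here $\psi\ge R^2\log2$, so it suffices to prove $E\|\delta\|_W^2\le CR^2$. Put $B=1+\Delta/\sqrt\lambda$. Divide (17) by $c\lambda$, and use $L_o\le\lambda T$ and $g(R)\le\log2$. This gives
$$
B\le CT^2e^{CT/c}. \tag{18}
$$
The inequality $t\le(1+t)\log(1+t)$ gives $\Delta\le B\sqrt\lambda\,g(\Delta)$. By (15) and $\sqrt\lambda\,g(\Delta_o)\le\Delta_o$,
$$
\Delta\le CB\bigl(RT+|G|/\sqrt\lambda\bigr).
$$
Write $\zeta=1+\Delta/R$. Lemma 2 and (12) give $1+\sigma/R\le C\zeta T$ and $m\le CR\sqrt{\zeta T}$. By (13) with $h=R$,
$$
|G|/\sqrt\lambda\le CR\sqrt{\zeta T}\,\{T+2\log(C\zeta T)\}\le CR\,T^{3/2}\zeta^{2/3}.
$$
The last two displays imply $\zeta\le CBT^{3/2}\zeta^{2/3}$, that is, $\zeta\le CB^3T^{9/2}$. By (12) and Lemma 2, $\|\delta\|_W\le s\le CR\zeta T$. Therefore
$$
E\|\delta\|_W^2\le CR^2\,E(B^6T^{11}).
$$
Since $T$ is light, (18) bounds the last expectation by an absolute constant once $c$ exceeds a suitable absolute constant $c_0\ge2C_1$. This proves Theorem 2.

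For Corollary 1, the criterion differences and the candidates' losses converge jointly in law to those of model (2). By Skorokhod representation, we may assume almost sure convergence. There are finitely many candidates, so the selected index is eventually a minimizer of the limiting criterion. Apply the reverse Fatou lemma to the truncated loss. Then apply Theorem 2 with ties broken in favor of the largest loss. ∎

### A.4 Proof of Theorem 3

(a) The candidate selected by $\mathrm{AIC}_{x;y}$ or PDIO has $\Delta=0$ in Lemma 2, so $s\le CRT$. By (12), its loss is at most $2L_o+CT^2R\min(R,\lambda)$, where $R=R(\mu)$. Taking expectations proves the first claim.

AIC coincides with $\mathrm{AIC}_{x;y}$ computed with $W=I$, and replacing $W$ by $I$ does not increase $R(\mu)$. The Euclidean risk of AIC is therefore at most $CR(\mu)$. Its $W$-risk is at most $\lambda$ times as large.

(b) In the example of A.1, take $K=1$, $a^2=R/4$ and $\eta^2=\min\{1,R/(4\gamma)\}$, with $\eta=1$ if $\gamma=0$. By (10),
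$$
R(\mu^{(0)})\le1+3R/4\le R,\qquad R(\mu^{(1)})\le2+R/2\le R.
$$
By (11), $H:=\|\mu^{(0)}-\mu^{(1)}\|_W^2\ge R\min(R,\lambda)/10$.

Append $N$ coordinates on which both means are zero and $W$ is the identity. Add the whole space as a third candidate. The maximized log-likelihoods are functions of the independent statistics $P_1Y$ and $\|Y-P_1Y\|^2$. The first has the same law under both means. The second is noncentral chi-square with $N+2$ degrees of freedom and a noncentrality that does not depend on $N$. We can therefore fix $N$ so large that the two joint laws are within $1/10$ in total variation and $P(\|\xi\|^2<H/4)\le1/10$.

Given a selection rule, replace its choice of the third candidate by $V_1$. The resulting estimator is a function of these two statistics. By the two-point testing bound, its loss is at least $H/4$ with probability at least $9/20$ under one of the two means. The third candidate has loss at least $\|\xi\|^2$. Hence the original rule has loss at least $H/4$ with probability at least $7/20$ under that mean.

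(c) For $\lambda\le2$, use Theorem 1. Otherwise take $K=1$, $\eta=1$, $a^2=R/4$ and $\mu=\mu^{(0)}$ in A.1. The first coordinate is $Y_1\sim N(a,1)$. AIC selects $V_1$ when $Y_1^2>2$, and its loss is then at least $2\gamma Y_1^2$. The claim follows from $E[Y_1^2;\,Y_1^2>2]\ge a^2/C$ and $\gamma\ge\lambda/10$. ∎

### A.5 Proof of Lemma 1

Let $F,\varepsilon,\delta$ be as in (8), with $v=110\Gamma r$ and $|F|\ge2$. Put $n'=\lceil32r/\varepsilon^2\rceil$. Then $n'\le n$, and $n'\le34r/\varepsilon^2$ because $\varepsilon^2\le2$.

By Markov's inequality, the member of $F$ nearest to $\hat p$ identifies any $q\in F$ with error probability at most $1/8$. Under the uniform prior on $F$, the mutual information between $q$ and the $n'$ observations is at most $n'\Gamma\delta^2$. The binary entropy of $1/8$ is less than $0.377$, so Fano's inequality gives
$$
n'\Gamma\delta^2\ge\tfrac78\log|F|-0.377\ge0.33\log|F| .
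$$
This proves (8). ∎

### A.6 Proof of Theorem 4

We use the following theorem of Le Cam and Birgé (see Le Cam, 1986, Section 16.4). Suppose that two convex sets of distributions are at Hellinger distance at least $r$. Then there is a test between them, based on $N$ independent observations, whose error probabilities are uniformly at most $e^{-Nr^2/2}$.

The case $n=1$ is trivial. Otherwise, split the sample into two parts, each of size at least $n/3$.

*Tournaments.* We follow Birgé (2006). Let $(\rho,\kappa)$ be $(h_y,1)$ or, if $\lambda<\infty$, $(h_x,\lambda)$. For $f,g\in\mathcal P$ with $\rho(f,g)>0$, consider the $\rho$-balls in $\mathcal P$ of radius $\rho(f,g)/3$ around $f$ and $g$. They are convex, and their incomplete-data images are at distance at least $\rho(f,g)/(3\sqrt\kappa)$. Either part of the sample thus gives a test between them with error probabilities at most $\exp\{-n\rho^2(f,g)/(54\kappa)\}$.

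For a finite $\rho$-separated set $F$, perform all these tests. Select an $\hat f\in F$ that minimizes the largest distance to a competitor that beats it, where the maximum of the empty set is zero. If $f_0\in F$ beats every competitor at distance at least $r$, then $\rho(\hat f,f_0)<r$. Hence, whenever $\rho(q,f_0)\le r/3$,
$$
P\{\rho(\hat f,f_0)\ge r\}\le\sum_{g\in F:\ \rho(f_0,g)\ge r}\exp\Bigl\{-\frac{n\rho^2(f_0,g)}{54\kappa}\Bigr\}. \tag{19}
$$

*A fixed level.* Call $t\in\{1,2,4,\dots\}$ a level if $t\ge\min_kv_k$. Let $M$ be the largest model with $v_k\le t$. Then $t$ is a complexity bound for $M$. We construct an estimator $\hat p_t$ that does not depend on $q$, and analyze it when $R_n(q)\le t$. In that case, nesting and $v_k\ge1$ give a $p\in M$ with $nh_x^2(q,p)\le t$.

Let $n\varepsilon^2=400t$, and let $F_1$ be a maximal subset of $M$ with pairwise $h_y$-distances at least $\varepsilon$. By (8) and $h_x\ge h_y$, the set $F_1$ is finite, and an $h_y$-ball of radius $(j+1)\varepsilon$ contains at most $e^{4t(j+1)^2}$ of its points. Choose $f_0\in F_1$ with $h_y(p,f_0)<\varepsilon$, so that $h_y(q,f_0)\le2\varepsilon$.

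Let $\tilde f$ be the winner of the $h_y$-tournament on $F_1$, using the first part of the sample. By (19),
$$
P\{h_y(\tilde f,f_0)\ge6\varepsilon\}\le\sum_{j\ge6}\exp\{4t(j+1)^2-400tj^2/54\}\le e^{-t}.
$$
Outside this event, $p$ belongs to
$$
S=\{f\in M:\ h_y(f,\tilde f)\le7\varepsilon\}.
$$
The squared $h_y$-diameter of $S$ is at most $C_2t/n$, where $C_2=196\cdot400$. By (8), for $s\ge t$, a subset $F_2\subset S$ with pairwise squared $h_x$-distances at least $s/n$ satisfies
$$
\log|F_2|\le C_2t^2/s . \tag{20}
$$
We use this bound in two ways.

First take $s=2C_2t^2$. Then (20) rules out two points. So $p\in S$ implies $nh_x^2(p,\tilde f)<s$, and hence $nh_x^2(q,\tilde f)\le Ct^2$.

Second, if $\lambda<\infty$, take $s=\sqrt\lambda\,t$ and a maximal $F_2$. If $p\in S$, some point of $F_2$ is within $2\sqrt{s/n}$ of $q$ in $h_x$. Run the $h_x$-tournament on $F_2$ with the second part of the sample. Apply (19) conditionally on the first part, with
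$$
nr^2=36s+54\lambda\{C_2t/\sqrt\lambda+3\log(2t)\}.
$$
With conditional probability at least $1-(2t)^{-3}$, the winner $\hat f$ satisfies
$$
nh_x^2(q,\hat f)\le C\{\sqrt\lambda\,t+\lambda\log(2t)\}.
$$

Put $\phi(t)=\min\{t^2,\sqrt\lambda\,t+\lambda\log(2t)\}$. Let $\hat p_t$ be $\tilde f$ or $\hat f$ according to which term is smaller. We have proved that, for an absolute constant $C_3$,
$$
P\{nh_x^2(q,\hat p_t)>C_3\phi(t)\}\le e^{-t}+(2t)^{-3}\le2t^{-3}\qquad\text{whenever }t\ge R_n(q). \tag{21}
$$

*Choice of the level.* We use the method of Lepski (1990). Let $\hat t$ be the smallest level $t$ such that $nh_x^2(\hat p_t,\hat p_{t'})\le4C_3\phi(t')$ for all levels $t'>t$. It exists because $h_x^2\le2$. Set $\hat p=\hat p_{\hat t}$.

Let $t^*$ be the smallest level $t\ge R_n(q)$ such that the event in (21) occurs at no level $t'\ge t$. By the triangle inequality, $\hat t\le t^*$ and $nh_x^2(q,\hat p)\le9C_3\phi(t^*)$. If $t^*=2t$ for a level $t\ge R_n(q)$, then the event in (21) occurs at $t$. Since $\phi$ is nondecreasing, $\phi\ge1$ and $\phi(2t)\le4\phi(t)$,
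$$
E\phi(t^*)\le\phi(2R_n(q))+\sum_{t=1,2,4,\dots}4t^2\cdot2t^{-3}\le20\,\phi(R_n(q)).
$$
This is the first inequality in (9).

For the second, put $R_0=2\sqrt{\lambda\log2\lambda}$. If $R\le R_0$, then $\phi(R)/R\le R_0$. If $R\ge R_0$, then $\phi(R)/R\le\sqrt\lambda+\lambda\log(2R_0)/R_0\le CR_0$. ∎

### A.7 Proof of Theorem 5

Let $x=(j,w,z)\in\{1,\dots,J\}\times\{\pm1\}^2$, where $z$ is observed with probability $1/\lambda$. For $a,b\in[-\frac14,\frac14]^J$, put
$$
p_{a,b}(j,w,z)=\frac{1+a_jw+b_jz}{4J},\qquad |a|^2=\frac1J\sum_ja_j^2 .
$$
The densities relative to the uniform distribution lie in $[\frac12,\frac32]$. Writing $(\sqrt f-\sqrt g)^2=(f-g)^2/(\sqrt f+\sqrt g)^2$, we find for $p_{a,b}$ and $p_{a',b'}$ that
$$
h_x^2=\kappa_1\bigl(|a-a'|^2+|b-b'|^2\bigr),\qquad
h_y^2=\kappa_2\bigl(|a-a'|^2+|b-b'|^2/\lambda\bigr), \tag{22}
$$
for some $\kappa_1,\kappa_2\in[\frac16,\frac12]$.

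For $0<\eta\le1$, let $M_\eta=\{p_{\eta b,b}\}$. Consider $F\subset M_\eta$ as in (8), with $|F|\ge2$. By (22), the corresponding vectors $b$ are $\varepsilon$-separated and have diameter at most $H=\sqrt6\,\delta/\eta$. In particular $H\ge\varepsilon$. Comparison of volumes gives
$$
\log|F|\le J\log(1+2H/\varepsilon)\le2JH^2/\varepsilon^2.
$$
Thus $12J/\eta^2$ is a complexity bound for $M_\eta$.

(a) Take
$$
J=\max\{1,\lfloor R/(24\sqrt\lambda)\rfloor\},\qquad\eta^2=24J/R\le1,\qquad n\beta^2=R^2/(10^4J).
$$
Then $J\ge R/(48\sqrt\lambda)$, and the condition on $n$ ensures $\beta\le1/4$. The model $M_\eta$ has complexity bound $R/2$.

Consider $q_b=p_{0,b}$ for $b\in\{\pm\beta\}^J$. By (22), $nh_x^2(q_b,p_{\eta b,b})\le n\eta^2\beta^2/2\le R/2$, so $R_n(q_b)\le R$. If $b$ and $b'$ differ in one coordinate, then
$$
nh_y^2(q_b,q_{b'})\le\frac{2n\beta^2}{J\lambda}<\frac12.
$$
The laws of the two observed samples are thus within $2^{-1/2}$ in total variation.

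By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $b$ has maximum expected Hamming error at least $J(1-2^{-1/2})/2$. By (22), $h_x^2(q_b,q_{b'})$ is at least $2\beta^2/(3J)$ times the Hamming distance. Rounding $\hat p$ to the nearest $q_b$ at most doubles its distance from the truth. Therefore
$$
\max_bnE\,h_x^2(q_b,\hat p)\ge n\beta^2/C\ge\min(R^2,\sqrt\lambda\,R)/C .
$$

(b) We use a change of measure in the manner of Brown and Low (1996). Put $A=\sqrt{\lambda\log2\lambda}$, $J=1$, $\eta^2=1/A$ and $n\beta^2=A^2/4$. The condition on $n$ gives $\beta\le1/4$. Take the nested models $\{p_{0,0}\}\subset M_\eta$, with complexity bounds $1$ and $12A$.

For $q_0=p_{0,0}$ and $q_1=p_{0,\beta}$, (22) gives
$$
R_n(q_0)=1,\qquad R_n(q_1)\le13A,\qquad nh_x^2(q_0,q_1)\ge A^2/24 .
$$
Under $q_0$, the likelihood ratio of the observed sample has second moment $(1+\beta^2/\lambda)^n\le(2\lambda)^{1/4}\le A$.

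Let $\mathcal E$ be the event $h_x(\hat p,q_0)\ge h_x(q_0,q_1)/2$. If $P_{q_1}(\mathcal E)\le1/2$, then
$$
nE_{q_1}h_x^2(q_1,\hat p)\ge A^2/192\ge A\,R_n(q_1)/C.
$$
Otherwise the Cauchy–Schwarz inequality gives $P_{q_0}(\mathcal E)\ge1/(4A)$, and
$$
nE_{q_0}h_x^2(q_0,\hat p)\ge A/384=A\,R_n(q_0)/384. \qquad\text{∎}
$$
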